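# Direct Causes and Functional Form: A Trichotomy for Continuous Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

When some variables are unobserved, a direct cause can escape every surgical intervention. Linearity is known to prevent this. We determine which other functional forms do. A functional form is here any set of continuous real functions, used with free intercepts in acyclic models. Unobserved variables and error distributions are unrestricted, and observed variables may have finite ranges. There are exactly three cases. If each mechanism depends on at most one argument, or all are linear on one of the scales $x$ or $e^{\lambda x}$, then observation and single-variable experiments determine all counterfactuals. For every other form with nondecreasing mechanisms, surgical interventions detect all direct causes, but no fixed number of simultaneous interventions suffices. Every remaining form reproduces all binary causal Bayes nets, including those with undetectable direct causes. We also show that, when interventions may use all real values, surgical interventions determine the effects of additive soft interventions in the first case only.

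## 1. Introduction

On Woodward's (2003) account, $x$ is a direct cause of $z$ when manipulating $x$ changes the distribution of $z$ while the other variables are held fixed. Eberhardt (2014) showed that this test can fail. He gave two causal Bayes nets, a triangle $T$ and a chain $C$, with three observed and two unobserved binary variables. The mechanism of $z$ depends on $x$ in $T$ and not in $C$. Yet the two nets give the observed variables the same distribution under every surgical intervention on them. A soft intervention tells the nets apart.

One remedy that Eberhardt considers is to restrict the form of the mechanisms. The example cannot occur in linear models, which are identified by experiments on one variable at a time (Eberhardt et al., 2010; Hyttinen et al., 2012). But linearity is a strong assumption, and one would like to know how much of it is needed.

In this article we answer that question for all sets of continuous real mechanisms with free intercepts, in acyclic models with no restriction on the unobserved variables, the error distributions or the ranges of the variables. Apart from the trivial case of mechanisms with one argument, Woodward's test is guaranteed to be correct exactly when the mechanisms are all linear or all nondecreasing. Experiments of bounded size suffice only under linearity, possibly on an exponential scale. The same condition decides whether surgical experiments predict the effect of adding a constant to a variable.

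That these conditions suffice is known or elementary. Our contribution is that they are necessary. We do not assume that the mechanisms are differentiable, or that they include addition or rescaling. The counterexamples use discrete errors, and Section 7 discusses this and the other limits of the result.

## 2. Functional Forms

A *functional form* is any set $B$ of continuous functions $g:\mathbb R^n\to\mathbb R$, where $n$ may vary with $g$.

**Definition 1 ($B$-model)** *A $B$-model consists of a finite vector $U$ of real exogenous variables, with an arbitrary joint distribution, and a finite sequence of endogenous variables with equations*
$$v=g(w_1,\dots,w_n)+c .$$
*Here $g$ is in $B$ or is the identity, $c$ is real, and the $w_i$ are exogenous or earlier variables, not necessarily distinct. A set $V$ of endogenous variables is observed. Each has a range, which is a Borel set with at least two points.*

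*A surgical intervention of size $k\ge 0$ replaces the equations of $k$ observed variables by constants from their ranges. Under each such intervention, every observed variable must lie in its range almost surely.*

An intervention of size 0 is passive observation, and a randomized experiment is a mixture of surgical interventions. A *shift* is the soft intervention that adds a constant to the equation of an observed variable, as when each participant's income is raised by a fixed sum. Since intercepts are free, a shift turns a $B$-model into another one, provided the ranges allow it.

Leaving a variable unobserved composes the mechanisms on either side of it. We therefore call a function a *term* if it is obtained by composition from members of $B$, coordinate projections, constants and translations. After the unobserved endogenous variables are eliminated, each observed variable is a term in $U$ and the earlier observed variables. Conversely, every such system of terms comes from a $B$-model: make the subterms unobserved variables, and make the constants degenerate exogenous variables.

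Write $z[w]$ for the random value of $z\in V$ when all other observed variables are set to the values $w$. By the *counterfactuals* of a model we mean the joint distribution of all the $z[w]$.

**Definition 2 (Direct Cause)** *The variable $x$ is a direct cause of $z$ relative to $V$ if*
$$P\big(z[a,w]\ne z[a',w]\big)>0$$
*for some values $a,a'$ of $x$ and $w$ of $V\setminus\{x,z\}$ in their ranges. Woodward's test detects this cause if $z[a,w]$ and $z[a',w]$ differ in distribution for some such values. The test is exact for $B$ if it detects every direct cause in every $B$-model.*

Thus a direct cause makes a difference once the exogenous variables are also held fixed. This is the sense in which $x$ is a direct cause of $z$ in Eberhardt's model $T$.

We compare only models with the same observed variables and ranges. Two models *agree* under an intervention if it gives $V$ the same distribution in both. A family of interventions *determines* a feature if any two $B$-models that agree under the whole family share that feature.

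## 3. Experimental Indistinguishability

Put $\varphi_0(x)=x$, and $\varphi_\lambda(x)=e^{\lambda x}$ for $\lambda\ne0$.

**Definition 3 (Types)** *The form $B$ is unary if each member depends on at most one argument. It is monotone if each member is nondecreasing in every argument. It is $\lambda$-linear if each member $g$ has coefficients $\beta_i$ with*
$$\varphi_\lambda\big(g(y_1,\dots,y_n)\big)=\beta_0+\sum_i\beta_i\,\varphi_\lambda(y_i).$$
*The form has type I if it is unary or is $\lambda$-linear for some $\lambda$. It has type II if it is monotone and not of type I. Otherwise it has type III.*

Being unary, monotone or $\lambda$-linear passes from $B$ to all terms. Table 1 gives examples.

| Mechanisms | Type |
|---|---|
| linear functions | I |
| $\log(\beta_0+\sum_i\beta_ie^{y_i})$ with positive coefficients | I |
| $\max(y_1,y_2)$ | II |
| $y_1+y_2$ and $\tanh y$ | II |
| $y_1-y_2$ and $\tanh y$ | III |
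| $y_1y_2$ | III |
| $\lvert y_1-y_2\rvert/10$ | III |

Table 1: Some functional forms and their types.

**Theorem 1 (Trichotomy)** *Let $B$ be any functional form.*

1. *If $B$ has type I, Woodward's test is exact. Surgical interventions of size at most one determine the counterfactuals, and hence the direct causes.*
2. *If $B$ has type II, Woodward's test is exact. But there is no $k$ for which surgical interventions of size at most $k$ determine the direct causes.*
3. *If $B$ has type III, every causal Bayes net over binary variables is reproduced, up to the names of its values, by a $B$-model with two-point ranges and independent exogenous variables. Woodward's test is not exact, and all surgical interventions together do not determine the direct causes.*

For $\lambda\neq0$, positivity of $\varphi_\lambda$ forces $\beta_i\ge0$, so a $\lambda$-linear form is monotone. Hence *Woodward's test is exact if and only if $B$ is unary, monotone, or linear in the ordinary sense.*

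In the second theorem the experimenter may use every real value.

**Theorem 2 (Soft Interventions and Counterfactuals)** *For $B$-models in which every range is $\mathbb R$, the following are equivalent.*

- *(a) $B$ has type I.*
- *(b) Surgical interventions of size at most one determine the counterfactuals.*
- *(c) Surgical interventions determine the counterfactuals.*
- *(d) Surgical interventions determine the distributions under shifts.*
- *(e) For some $k$, surgical interventions of size at most $k$ determine the distributions under all surgical interventions.*

We first prove the positive claims. The negative claims occupy Sections 4 to 6.

**Exactness for types I and II.** If $B$ is monotone and $a<a'$, then $z[a,w]\le z[a',w]$. Ordered random variables with the same distribution are almost surely equal. If $B$ is $\lambda$-linear, then $\varphi_\lambda(z[a',w])-\varphi_\lambda(z[a,w])$ is a constant, and no probability distribution on $\mathbb R$ is invariant under a nonzero translation. If $B$ is unary, then $z[w]$ either is nonrandom or does not depend on $w$. ∎

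**Identification for type I.** The linear case is the argument of Eberhardt et al. (2010). Apply $\varphi_\lambda$ to each observed variable. The resulting vector satisfies $X=DX+\xi$, where $D$ is the matrix of an acyclic system and $\xi$ is a function of $U$. Setting $X_i=a$ makes $X_j$ equal to $(I-D)^{-1}_{ji}\,a$ plus a random variable that does not depend on $a$. Two values of $a$ therefore determine this matrix entry. So $D$ is determined, and passive observation gives the distribution of $\xi=(I-D)X$. Together these give the counterfactuals.

Now let $B$ be unary. Each $z[w]$ either does not depend on $w$, or is a nonrandom, nonconstant function of one observed variable, its *parent*. Say that $x$ *affects* $z\neq x$ if the distribution of $z$ varies when $x$ alone is set to different values. Nothing affects a variable without a parent. If $z$ has parent $y$, then $y$ affects $z$. Any other variable that affects $z$ also affects $y$, so it precedes $y$ and is not affected by $y$. Among the variables that affect $z$, the parent is thus the only one that affects none of the others. Setting the parent reveals the function, and passive observation gives the joint distribution of the variables without parents. ∎

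In Theorem 2 this proves (a)⇒(b), and (b)⇒(c) is trivial. The outcome of any surgical intervention or shift can be computed from the random continuous functions $w\mapsto z[w]$ by $|V|$ rounds of substitution. Hence (c)⇒(d) and (b)⇒(e).

## 4. Linearity

All our counterexamples are built from one device. Throughout, $|\cdot|$ is the maximum norm.

**Definition 4 (Lock)** *A lock consists of a term $t:\mathbb R\times\mathbb R^m\to\mathbb R$, two settings $a,a'\in\mathbb R$ and two keys $b,b'\in\mathbb R^m$ such that*
$$t(a,b)=t(a,b'),\qquad t(a',b)\ne t(a',b').$$
*Its width is $|b-b'|$. It is simple if $m=1$.*

At the setting $a$ the output conceals the key, and at $a'$ it reveals the key. We can always move $a$ to a boundary point of the closed set on which $t(\cdot,b)=t(\cdot,b')$. *After this, $a'$ can be taken arbitrarily close to $a$, with $t,a,b,b'$ fixed.*

The absence of locks is known in universal algebra as the term condition (Freese and McKenzie, 1987). In causal language it is a kind of rank preservation: two units with the same outcome under one treatment have the same outcome under every treatment.

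Call $B$ *strict* if every term is, in each argument, either constant everywhere, strictly increasing everywhere, or strictly decreasing everywhere.

**Lemma 3** *If $B$ is not unary and, for some $\delta>0$, no simple lock has width below $\delta$, then $B$ is strict.*

**Proposition 4** *If $B$ does not have type I, there are locks of arbitrarily small width.*

The proofs are in Appendix A. Without narrow locks there turn out to be no locks at all. Debreu's (1960) theorem on additive utility then yields one scale on which every term is additive, and the free intercepts force this scale to be some $\varphi_\lambda$.

Appendix A also shows that a form that is not unary has a term $f(x,y)$ depending on both arguments. We fix such an $f$ from now on.

## 5. Monotonicity

We now show that a nonlinear form that is neither unary nor monotone computes every Boolean function exactly. A bit will be represented by two nearby real numbers, so we need to control the gap between them. Put
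$$A(h)=\{g(h)-g(0): g\text{ is a term of one argument}\}.$$
Translations are terms. So if $h'\in A(h)$, some term carries any given pair with difference $h$ to any given pair with difference $h'$.

**Lemma 5 (Gains)** *Suppose that $B$ does not have type I.*

- *(a) There is $\eta>0$ such that any finitely many numbers in $(0,\eta)$ belong to a common $A(h)$ with $h>0$.*
- *(b) If $B$ has type III, there is $h_0>0$ such that $A(h)$ is a neighborhood of $0$ whenever $0<|h|<h_0$.*

**Lemma 6 (Corners)** *Suppose that $B$ does not have type I, and let $\delta>0$. There are a term $s$ and vectors $p^0,p^1,q^0,q^1$, with $|p^0-p^1|<\delta$ and $|q^0-q^1|<\delta$, such that*
$$s(p^0,q^0)=s(p^0,q^1)=s(p^1,q^0),\qquad 0<|s(p^1,q^1)-s(p^0,q^0)|<\delta .$$

These are proved in Appendices B and C. The first supplies negation and the second conjunction.

**Proposition 7** *Let $B$ have type III, let $h_1,\dots,h_n\in(0,h_0)$, and let $\beta:\{0,1\}^n\to\{0,1\}$. For every $\varepsilon$ sufficiently close to $0$ there is a term $t$ with*
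$$t(h_1\omega_1,\dots,h_n\omega_n)=\varepsilon\,\beta(\omega)\qquad\text{for all }\omega\in\{0,1\}^n .$$

**Proof.** Call $\beta$ *available* if the conclusion holds for it. The coordinate functions are available by Lemma 5(b). If $\beta$ is available, so is $1-\beta$, because $\varepsilon(1-\beta)=\varepsilon+(-\varepsilon)\beta$.

Suppose the conclusion holds for $\beta_1$ and $\beta_2$ whenever $|\varepsilon|<\delta$, where $\delta\le h_0$. Apply Lemma 6 with this $\delta$. Each coordinate of $p^0+(p^1-p^0)\beta_1$ and of $q^0+(q^1-q^0)\beta_2$ is computed by a term. Substituting these terms into $s$ gives a constant plus $h\beta_1\beta_2$, where $0<|h|<h_0$. By Lemma 5(b), $\beta_1\beta_2$ is available. Negation and conjunction generate all Boolean functions. ∎

**Proof of Theorem 1, part 3.** Take a binary causal Bayes net. For each variable $v$ and each configuration $\pi$ of its parents, introduce an independent bit $e_{v,\pi}$ with mean $p(v=1\mid\pi)$. Let $v$ equal the bit selected by its parents. These Boolean equations have the conditional probabilities of the net.

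Represent the bits $e_{v,\pi}$ by exogenous variables with values $0$ and $h_0/2$. Go through the variables in causal order, and use Proposition 7 to compute each $v$ by a term with values $0$ and $h_v$, for a small $h_v\in(0,h_0)$. Give each observed $v$ the range $\{0,h_v\}$. The resulting $B$-model reproduces the net under every surgical intervention.

Eberhardt's nets $T$ and $C$ share a causal order, so we can use the same numbers $h_v$ for both. Their copies agree under all surgical interventions, and $x$ is a direct cause of $z$ only in the copy of $T$. ∎

## 6. Interventions

### Simultaneous interventions

Woodward's test manipulates all observed variables but one. Eberhardt (2013) showed that experiments of this size can be needed when the mechanisms are unrestricted. We show that experiments of unbounded size are needed for every form outside type I.

A monotone form cannot compute all Boolean functions, and a strict one cannot even compute a conjunction. What a strict form can do is perturb the entries of one table independently.

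**Lemma 8 (Interpolation)** *Suppose that $B$ is strict and not of type I. For every $n\ge0$ and $\eta>0$ there are $h_1,\dots,h_n\in(0,\eta)$, a table $c\in\mathbb R^{\{0,1\}^n}$ and $\delta>0$ with the following property. Whenever $|c'-c|<\delta$, some term $G$ satisfies*
$$G(h_1\omega_1,\dots,h_n\omega_n)=c'_\omega\qquad\text{for all }\omega .$$

The proof is in Appendix D.

**Proposition 9** *Suppose that $B$ does not have type I. For every $k\ge1$ there are two $B$-models that agree under all surgical interventions of size at most $k$, while $x$ is a direct cause of $z$ in exactly one of them.*

**Proof.** In both cases below, $z$ has range $\mathbb R$.

*Case 1: there are simple locks of arbitrarily small width.* We choose simple locks $(t_i,a_i,a_i',b_i,b_i')$, for $i=1,\dots,k$, such that
$$t_i(a_i',b_i)=b_{i+1},\qquad t_i(a_i',b_i')=b_{i+1}'\qquad(i<k).$$
Given lock $i$, take lock $i+1$ with width below $|t_i(a_i',b_i)-t_i(a_i',b_i')|$. Move $a_i'$ toward $a_i$ until this difference equals that width. Exchange the two new keys if necessary, and add a constant to $t_i$.

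Let $x$ have range $\{b_1,b_1'\}$ and equation $x=b_1$. Let $y_i$ have range $\{a_i,a_i'\}$ and equation $y_i=a_i$. In the first model put
$$z=t_k\big(y_k,\dots t_2(y_2,t_1(y_1,x))\dots\big).$$
In the second, replace $x$ in this equation by $b_1$.

In the first model, $z$ depends on $x$ exactly when $y_i=a_i'$ for every $i$. An intervention of size at most $k$ leaves $x=b_1$ or leaves some $y_i=a_i$. So the models agree under it.

*Case 2: otherwise.* By Lemma 3, $B$ is strict, so $f$ is strictly monotone in both arguments. Take $\eta$ from Lemma 5(a), and apply Lemma 8 with $n=2k+1$. Let $G$ be a term with table $c$, and let $\operatorname{maj}(\omega)$ be the majority bit of $\omega$. Since $f(0,\cdot)$ is continuous and strictly monotone, for small $\varepsilon\in(0,\eta)$ there is a table $c'$ with $|c'-c|<\delta$ and
$$f(0,c'_\omega)=f\big(\varepsilon\operatorname{maj}(\omega),\,c_\omega\big)\qquad\text{for all }\omega. \tag{1}$$
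Let $G'$ be a term with table $c'$.

By Lemma 5(a) there are $h>0$ and terms $g_0,\dots,g_n$ that vanish at $0$ and satisfy $g_0(h)=\varepsilon$ and $g_i(h)=h_i$ for $i\ge1$. Let $x$ be uniform on its range $\{0,h\}$, and let $y_i=g_i(x)$ have range $\{0,h_i\}$. The two models have
$$z=f\big(g_0(x),G(y_1,\dots,y_n)\big)\qquad\text{and}\qquad z=f\big(0,G'(y_1,\dots,y_n)\big).$$
Only in the first is $x$ a direct cause of $z$. Under an intervention of size at most $k$, at least $k+1$ of the $y_i$ still encode the same bit as $x$. By (1), the two equations then give the same value. ∎

This completes the proof of Theorem 1.

### Soft interventions

The soft intervention that separates $T$ from $C$ changes a probability that is conditional on an unobserved variable. Eberhardt points out how hard that would be to implement. A shift, in contrast, needs no knowledge of the causes of its target. Its effect depends on how the target's natural value is related to the responses of other variables (Shpitser and Pearl, 2009). Outside type I, surgical interventions can miss that relation.

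**Proposition 10** *Suppose that $B$ does not have type I, and let all ranges be $\mathbb R$.*

- *(a) For every $\varepsilon>0$ there are two $B$-models with three observed variables that agree under all surgical interventions and disagree under a shift by less than $\varepsilon$ in absolute value.*
- *(b) For every $k$ there are two $B$-models that agree under all surgical interventions of size at most $k$ and disagree under one of size $k+1$.*

**Proof.** (a) Take a lock with $|a'-a|<\varepsilon$. By continuity there is $c\ne0$ with $t(a'+c,b)\ne t(a'+c,b')$. Both models have the equations
$$x=E,\qquad y=t(x,U_1),\qquad z=t(x+c,U_2).$$
Three bits select $E\in\{a,a-c\}$, $U_1\in\{b,b'\}$ and $U_2\in\{b,b'\}$. They are uniform on the triples of even parity in one model, and on those of odd parity in the other. Any two of the bits have the same joint distribution in both models.

If $x$ is set surgically, the outcome does not depend on $E$, so the models agree. Suppose $x$ is not set. When $E=a$ the outcome does not depend on $U_1$, and when $E=a-c$ it does not depend on $U_2$. So the models agree again, whether or not $y$ and $z$ are set.

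Now shift $x$ by $a'-a$. The event $x=a'$ is the event $E=a$. On it, $y$ reveals $U_1$ and $z$ reveals $U_2$, so the parity is observed.

(b) For $i=1,\dots,k+1$ let $x_i=a$ and $y_i=t(x_i,U_i)$. The bits selecting $U_i\in\{b,b'\}$ are uniform with even parity in one model and with odd parity in the other. An intervention of size at most $k$ leaves some $x_i=a$. The outcome then depends only on the other $k$ bits, which are uniform in both models. Setting every $x_i=a'$ reveals the parity. ∎

So each of (d) and (e) in Theorem 2 implies (a), and that theorem is proved.

In Proposition 10 the two models share their equations. The conclusions therefore survive if the distributions of their random inputs are mixed half and half with any common distribution, for instance one of full support.

## 7. Implications for Causal Discovery

Several identification results go beyond linearity. Hyttinen et al. (2011) identify noisy-OR models from single-variable experiments, assuming independent link variables. Saengkyongam and Silva (2020) identify joint effects in nonlinear models with additive Gaussian noise. Mazaheri et al. (2026) identify structure nonparametrically under a weakened faithfulness condition. Our theorems show that, for continuous mechanisms with free intercepts, some assumption of this kind is unavoidable. Outside type I, the form of the mechanisms alone never makes experiments of bounded size sufficient.

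It is also known that interventions generically fail to determine counterfactuals (Ibeling and Icard, 2021; Bareinboim et al., 2022), and that multidimensional noise is an obstacle (Nasr-Esfahany and Kıcıman, 2023). Those results leave room for special functional forms. Theorem 2 lists all the exceptions in our setting. Other comparisons between kinds of intervention concern graphs with unrestricted mechanisms (Ansanelli et al., 2024; Zhou et al., 2025).

The closest mathematical precedent is Post's (1941) classification. It implies that a set of Boolean functions containing the constants is unary, monotone, linear modulo 2, or able to express every Boolean function. Proposition 7 is a counterpart on the real line. It does not follow from universal approximation (Leshno et al., 1993), which takes linear maps as given and yields approximate equalities. The last form in Table 1 has only 1-Lipschitz terms, and it still reproduces every binary net exactly.

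The results have four limits.

First, free intercepts matter. Without them the mechanism $|y_1|+|y_2|$ would make Woodward's test exact, because every direct effect would be a constant.

Second, restricted ranges matter in Theorem 1. If the mechanisms are polynomials and $x$ can be set to any real number, a direct effect makes $|z[a,w]|$ diverge with positive probability as $a\to\infty$, and so it is detected. Theorem 2 does not rely on restricted ranges.

Third, our counterexamples have errors with atoms. Those of Proposition 9 also have deterministic observed variables, and those of Proposition 10 have dependent errors. We do not classify forms under the further assumption that errors are independent with positive densities.

Fourth, we place no bound on the number of unobserved variables, and we allow every mechanism in $B$ at every variable. Knowledge that limits either can make more forms identifiable.

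## 8. Conclusion

One may hope to protect the interventionist definition of a direct cause by a mild assumption about functional form. For continuous mechanisms with free intercepts, and with no further assumption on ranges, errors or unobserved variables, the options are now known. Once a mechanism can have two causes, the definition is correct in every model exactly when the mechanisms are all linear or all nondecreasing. If experiments of bounded size are to suffice, or if surgical experiments are to predict shifts, only linearity on an ordinary or exponential scale remains.

## Appendix A. Forms Without Narrow Locks

**Lemma A.1** *If $B$ is not unary, some term $f(x,y)$ depends on both arguments.*

**Proof.** Let $g\in B$ depend on argument $i$ and on another argument. Choose a line parallel to axis $i$ on which $g$ is nonconstant. Suppose that no function obtained by fixing all but two arguments of $g$ depends on both. Then moving the line along any other axis leaves the restriction of $g$ unchanged. Repeating this shows that $g$ depends only on argument $i$, a contradiction. ∎

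Below, a *sign* is one of $-,0,+$.

**Lemma A.2** *Let $t(w,b)$ be a term with vector arguments. If no lock has keys $b,b'$, the sign of $t(w,b)-t(w,b')$ does not depend on $w$.*

**Proof.** If the difference vanishes at $w$, it still vanishes after one coordinate of $w$ is changed. Otherwise fixing the other coordinates would give a lock. So it vanishes everywhere or nowhere, and it is continuous. ∎

**Proof of Lemma 3.** We show that every term $g$ of one argument is constant or strictly monotone. The lemma then follows by applying Lemma A.2, with keys $0$ and $\delta/2$, to each argument of each term.

Suppose that $g$ is neither constant nor injective. We claim that there are $x^*$ and $r>0$ such that
$$g(x^*)-g(x^*-d)\ \text{ and }\ g(x^*+d')-g(x^*)\ \text{ have different signs for all } d,d'\in(0,r]. \tag{2}$$
Suppose first that $g(p)=g(q)$ for some $p<q$, with $g$ nonconstant on $[p,q]$. By symmetry we may assume that the maximum on $[p,q]$ exceeds $g(p)$. Take $x^*$ to be the largest maximizer. For small $r$, the first difference in (2) is nonnegative and the second is negative. If there are no such $p,q$, some level set of $g$ is a nondegenerate closed interval other than $\mathbb R$. Take $x^*$ to be a finite endpoint. For small $r$, exactly one of the two differences vanishes. This proves (2).

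Since $f$ depends on its second argument, there are $a_0$ and $b$ such that $f(a_0,\cdot)$ is nonconstant on every neighborhood of $b$. By Lemma A.2 there are points $b'$ arbitrarily close to $b$ for which $f(a,b')-f(a,b)$ has the same nonzero sign for all $a$.

The function $f(\cdot,b)$ is nonconstant. Indeed, some $f(\cdot,y)$ separates two points at distance below $\delta$, and by Lemma A.2 so does $f(\cdot,b)$. Choose a compact interval $J$ on which $f(\cdot,b)$ is nonconstant. Add a constant to $f$ so that $x^*$ is interior to $f(J,b)$.

Take $b'$ as above, so close to $b$ that $x^*\in f(J,b')$ and $|f(a,b')-f(a,b)|\le r$ on $J$. Name the two functions $f(\cdot,b)$ and $f(\cdot,b')$ as $P$ and $Q$, with $P<Q$. At some point of $J$ we have $Q=x^*$, and at another $P=x^*$. By (2), $g(Q)-g(P)$ has different signs at these two points. This contradicts Lemma A.2 for the term $g\circ f$. ∎

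**Lemma A.3** *Let $B$ be strict, and let $t$ be a term with $t(b)=t(b')$. Then $b$ and $b'$ are joined by a path on which $t$ is constant, inside the smallest coordinate box containing them.*

**Proof.** First move the coordinates on which $t$ does not depend to their values in $b'$. Then fix all coordinates in which the two points agree. If none remain, we are done. Otherwise reflect coordinates so that $t$ is strictly increasing in each remaining one.

Neither of $b,b'$ dominates the other. So their coordinatewise minimum $b^-$ and maximum $b^+$ satisfy $t(b^-)<t(b)<t(b^+)$. For each $p$ on the segment from $b$ to $b'$, the function $t$ increases strictly along the broken line from $b^-$ through $p$ to $b^+$. It equals $t(b)$ at exactly one point $\pi(p)$ of this line. The map $\pi$ has a closed graph and takes values in a compact box, so it is continuous. Also $\pi(b)=b$ and $\pi(b')=b'$. ∎

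We use the following case of Theorem 3 of Debreu (1960).

*Let $H$ be a continuous real function on a finite product of Euclidean spaces, depending on at least three factors. Suppose that the order that $H$ induces on any set of factors does not depend on the values of the other factors. Then $H$ induces the same order as a sum $\sum_i\alpha_i(x_i)$ of continuous functions of the separate factors. This sum is unique up to a positive affine transformation.*

**Proof of Proposition 4.** Suppose that $B$ is not unary and that no lock has width below $\delta$. We show that $B$ is $\lambda$-linear for some $\lambda$. By Lemma 3, $B$ is strict.

*Step 1: there are no locks.* Let $t(a,b)=t(a,b')$. Join $b$ to $b'$ within a level set of $t(a,\cdot)$, using Lemma A.3. Cut the path into steps shorter than $\delta$. The equality across each step persists at any other setting $a'$, so $t(a',b)=t(a',b')$. By Lemma A.2, every term now satisfies Debreu's condition on induced orders.

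*Step 2: one scale makes all terms additive.* The term $H=f(f(x_1,x_2),x_3)$ is strictly monotone in all three arguments. It therefore induces the same order as some continuous sum $\varphi(x_1)+\psi(x_2)+\chi(x_3)$, with $\varphi$ strictly monotone.

Let $s(y_1,\dots,y_n)$ be a nonconstant term. The order induced by $H(s(y),x_2,x_3)$ is represented by $\varphi(s(y))+\psi(x_2)+\chi(x_3)$. By Debreu's theorem it is also represented by a continuous sum over all $n+2$ real arguments. Uniqueness on the three factors $\mathbb R^n\times\mathbb R\times\mathbb R$ gives
$$\varphi(s(y))=\sum_i\alpha_i(y_i) \tag{3}$$
for some continuous functions $\alpha_i$. This holds trivially for constant terms too.

*Step 3: terms are affine on this scale.* Let $g$ be a term of one argument, and put $\tilde g=\varphi\circ g\circ\varphi^{-1}$ on the open interval $\varphi(\mathbb R)$. For any $c$, (3) gives $\varphi(f(x,y)+c)=\alpha(x)+\beta(y)$, with $\alpha$ and $\beta$ continuous and strictly monotone. Applying (3) to $g(f(x,y)+c)$ shows that $\tilde g(\alpha(x)+\beta(y))$ is also a function of $x$ plus a function of $y$. Increase $\alpha(x)$ and $\beta(y)$ by the same small amount $d$, separately and together. This yields
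$$\tilde g(p)+\tilde g(p+2d)=2\tilde g(p+d)$$
for all small $d$ and all $p$ near $\varphi(f(0,0)+c)$. So $\tilde g$ is affine near that point. Since $c$ is arbitrary, $\tilde g$ is affine. Fixing all but one argument in (3) now shows that each $\alpha_i$ is an affine function of $\varphi$.

*Step 4: the scale.* This is a classical functional equation (Aczél, 1966). Normalize $\varphi(0)=0$. Step 3 applied to translations gives
$$\varphi(x+c)=M(c)\varphi(x)+\varphi(c)$$
for some function $M$. Exchanging $x$ and $c$ gives $(M(c)-1)\varphi(x)=(M(x)-1)\varphi(c)$. Hence $M=1+\kappa\varphi$ for a constant $\kappa$. If $\kappa=0$, then $\varphi$ is additive and continuous, hence linear. Otherwise $M$ is continuous and nonconstant with $M(x+c)=M(x)M(c)$, so $M(x)=e^{\lambda x}$ for some $\lambda\ne0$. In both cases $\varphi$ is an affine function of some $\varphi_\lambda$, and $B$ is $\lambda$-linear. ∎

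## Appendix B. Gains

We prove Lemma 5. Note that $A(-h)=-A(h)$, and that $h'\in A(h)$ implies $A(h')\subseteq A(h)$. Call a compact interval $K$, possibly a point, a *gain* if $Kh\subseteq A(h)$ for all sufficiently small $|h|$. Products and closed subintervals of gains are gains.

*If a term $g$ of one argument has chords of slopes $\mu_1<\mu_2$, then every $[l,r]\subset(\mu_1,\mu_2)$ is a gain.* To see this, maximize $g(x)-lx$ over the interval of the first chord. A maximizer $p$ cannot be the right endpoint, so $g(p+h)-g(p)\le lh$ for small $h>0$. In the same way the second chord gives $q$ with $g(q+h)-g(q)\ge rh$ for small $h>0$. By continuity in $x$, the increment $g(x+h)-g(x)$ takes every value in $[l,r]h$.

Some term of one argument is not affine. Otherwise each member of $B$ would be affine in each argument separately, hence a polynomial. Since $B$ is not $0$-linear, some member would have a nonzero mixed second derivative. Fixing its other arguments suitably and identifying these two would give a quadratic term.

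So there is a nondegenerate gain that avoids $0$. Multiplying it by itself and shrinking the result, we obtain a gain $[l,r]$ with $0<l<r$ and $1\notin[l,r]$. Fix $\bar h>0$ such that $[l,r]h\subseteq A(h)$ for $0<h\le\bar h$.

**Part (a).** For large $j$, the intervals $[l^j,r^j]$ and $[l^{j+1},r^{j+1}]$ overlap. If $r<1$, then $A(\bar h)$ contains every $[l^j,r^j]\bar h$, and hence an interval $(0,\eta)$.

If $l>1$, the intervals $[l^j,r^j]$ cover some $[L,\infty)$. Put $\eta=\bar h$. Given $h_1,\dots,h_n\in(0,\eta)$, put $h=\min_i h_i/L$. Each $h_i$ equals $\gamma^jh$ for some $j$ and some $\gamma\in[l,r]$. The numbers $h,\gamma h,\dots,\gamma^jh$ are all below $\bar h$, so $h_i\in A(h)$.

**Part (b).** Since $B$ is not monotone, some term of one argument has a chord of negative slope. If this term is affine, its slope is a gain. Otherwise the claim about chords applies to it. Either way some negative number $-\nu$ is a gain.

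Since $f$ depends on both arguments, there are $P,Q\in\mathbb R^2$ and nonzero $d_1,d_2$ with
$$f(P+(d_1,0))>f(P),\qquad f(Q+(0,d_2))<f(Q).$$
For small $\theta>0$ these inequalities persist with the increments $v^+=(d_1,\theta d_2)$ and $v^-=(\theta d_1,d_2)$. Replace $P$ by the last minimizer of $f$ on the segment from $P$ to $P+v^+$. Replace $Q$ by the last maximizer on the segment from $Q$ to $Q+v^-$. Then
$$f(P+sv^+)>f(P),\qquad f(Q+sv^-)<f(Q)\qquad\text{for all small }s>0. \tag{4}$$

Let $\kappa_i\in\{1,-\nu\}$ have the sign of $d_i$, and consider the gains $K_i=\kappa_i[l^j,r^j]$. Since $(r/l)^j\to\infty$, we can fix $j$ so large that $K_1\times K_2$ contains a positive multiple of $v^+$ and a positive multiple of $v^-$.

For small $h>0$, both coordinates of any $v\in(K_1\times K_2)h$ lie in $A(h)$. Substituting the corresponding terms into $f$ shows that
$$f(R+v)-f(R)\in A(h)\qquad\text{for all }R\in\mathbb R^2,\ v\in(K_1\times K_2)h .$$
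This expression is continuous on a connected set of pairs $(R,v)$. By (4) it takes both positive and negative values when $h$ is small. So $A(h)$ is a neighborhood of $0$, and the same holds for $A(-h)$. ∎

## Appendix C. Corners

We prove Lemma 6. Call $f(\cdot,y)$ a *row* and $f(x,\cdot)$ a *column*.

*Step 1: a small square.* Take a compact square $Q_0$ on which $f$ depends on both arguments. Choose $\rho>0$, smaller than $\delta$ and than the side of $Q_0$, such that $f$ varies by less than $\delta$ on each subsquare of side $\rho$.

On one of these subsquares $f$ depends on both arguments. Suppose not. Some row of $Q_0$ is nonconstant on an interval $I$ of length $\rho$. On a subsquare over $I$ containing this row, all rows coincide. Sliding the subsquare vertically in overlapping steps shows that every row of $Q_0$ is nonconstant on $I$. Likewise every column is nonconstant on some interval $J$ of length $\rho$. Then $I\times J$ contradicts the supposition.

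Fix such a closed subsquare $I\times J$, and restrict $f$ to it. If some coordinate rectangle in it has three equal corner values and a different fourth, we are done. Assume there is no such rectangle.

*Step 2: a suitable point.* Let $O$ be the set of points $(x,y)$ for which $f(x,y)$ is interior to the interval $f(x,J)$. We claim that at some point of $O$ the row is not locally constant.

Suppose otherwise, and take $(x,y)\in O$ with value $v$. Choose $y^-,y^+$ with $f(x,y^-)<v<f(x,y^+)$. Let $K\subseteq I$ be the maximal interval containing $x$ on which row $y$ equals $v$. It is closed. Rows $y^-$ and $y^+$ never equal $v$ on $K$, since that would give an excluded rectangle. They therefore stay below and above $v$, so $K\times\{y\}\subseteq O$. Hence $K$ is also relatively open, and $K=I$. Thus every row that meets $O$ is constant.

It follows that the interior of each interval $f(x,J)$ is contained in every other $f(x',J)$. Some column is nonconstant, so all these closed intervals are equal and nondegenerate. A nonconstant row takes a value in their interior, and so meets $O$. This is a contradiction.

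Take $(x_0,y_0)\in O$ as in the claim. By continuity there are $y^-,y^+\in J$ and an interval $I'$, a neighborhood of $x_0$ in $I$, such that
$$f(x,y^-)<f(x',y_0)<f(x,y^+)\qquad\text{for all }x,x'\in I'. \tag{5}$$
Row $y_0$ takes different values at two interior points $p<q$ of $I'$. Let $x_1$ be the last point of $[p,q]$ at which it equals $f(p,y_0)$. Then
$$f(x_1+d,y_0)\ne f(x_1,y_0)\qquad\text{for all small }d>0. \tag{6}$$

*Step 3: the corner.* By Proposition 4 there is a lock of width below $\delta$. Put
$$u=t(a,b)=t(a,b'),\qquad u'=t(a',b),\qquad u''=t(a',b').$$
Taking $a'$ close to $a$, and in particular $|a'-a|<\delta$, makes these three numbers as close as we wish. Exchange the keys if necessary so that $u'<u''$, and add a constant to $t$ so that $u'=x_1$. Then $u,u''\in I'$, and $f(u'',y_0)\ne f(u',y_0)$ by (6). By (5) there is $y_1\in J$ with $f(u,y_1)=f(u',y_0)$.

Now take
$$s\big((\sigma,y),q\big)=f\big(t(\sigma,q),y\big),\qquad p^0=(a,y_1),\quad p^1=(a',y_0),\quad q^0=b,\quad q^1=b'.$$
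The four values are $f(u,y_1)$ twice, $f(u',y_0)$ and $f(u'',y_0)$. The first three agree. The fourth is different, and it differs by less than $\delta$ because all the points lie in $I\times J$. ∎

## Appendix D. Interpolation

We prove Lemma 8 by induction on $n$. For $n=0$ the constants suffice. Suppose the claim holds for $n-1$, with table $c$ and radius $\delta$.

By Proposition 4 there is a lock $(t,a,a',b,b')$, with keys in $\mathbb R^m$, of width below $\delta$ and with $|a-a'|<\eta$. Put $h_n=|a-a'|$, and translate the first argument of $t$ so that $\{a,a'\}=\{0,h_n\}$. Let $W=\{u\in\mathbb R^m:|u-b|<\delta\}$. This open cube contains both keys.

*The image of $W$ under $u\mapsto(t(a,u),t(a',u))$ contains an open rectangle.* The term $t$ depends on some coordinate of $u$, and by strictness it is strictly monotone in that coordinate everywhere. For each $v$ near $t(a,b)$, adjusting that coordinate gives points $b_v,b_v'\in W$, near $b$ and $b'$, with $t(a,b_v)=t(a,b'_v)=v$. By Lemma A.3 they are joined in $W$ by a path on which $t(a,\cdot)=v$. Along this path $t(a',\cdot)$ takes all values between $t(a',b_v)$ and $t(a',b'_v)$. Since $t(a',b)\ne t(a',b')$, these values include one fixed open interval for all $v$ close enough to $t(a,b)$.

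For each $\sigma\in\{0,1\}^{n-1}$, take a separate vector $s^\sigma$ of $m$ terms whose tables lie within $\delta$ of $c$. By the induction hypothesis, all entries of all these tables can be chosen independently within that distance. Put
$$R_\sigma(y_1,\dots,y_n)=t\big(y_n,\ s^\sigma(y_1,\dots,y_{n-1})+b-c_\sigma\mathbf 1\big),$$
where $\mathbf 1$ is the vector of ones. Let $M$ be a term in $2^{n-1}$ arguments that is strictly monotone in each. It is obtained by iterating $f$, or is the identity if $n=1$. Put $G=M\big((R_\sigma)_\sigma\big)$.

Fix $\omega\in\{0,1\}^{n-1}$. The entries of the table of $G$ at $(\omega,0)$ and $(\omega,1)$ depend only on the entries of the $s^\sigma$ at $\omega$. For $\sigma\ne\omega$, fix those entries at $c_\omega$. For $\sigma=\omega$, let them vary, so that the key in $R_\omega$ ranges over $W$. The two values of $R_\omega$ then cover an open rectangle. Each of the two entries of $G$ is a fixed, continuous, strictly monotone function of the corresponding value of $R_\omega$. So these two entries also cover an open rectangle.

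Different $\omega$ use disjoint sets of table entries. The tables of $G$ therefore include the product of these rectangles, which is a nonempty open subset of $\mathbb R^{\{0,1\}^n}$. ∎

## References

J. Aczél. *Lectures on Functional Equations and Their Applications.* Academic Press, 1966.

M. M. Ansanelli, E. Wolfe, and R. W. Spekkens. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686, 2024.

E. Bareinboim, J. D. Correa, D. Ibeling, and T. Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference: The Works of Judea Pearl.* ACM, 2022.

G. Debreu. Topological methods in cardinal utility theory. In K. J. Arrow, S. Karlin, and P. Suppes, editors, *Mathematical Methods in the Social Sciences, 1959*, pages 16–26. Stanford University Press, 1960.

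F. Eberhardt. Experimental indistinguishability of causal structures. *Philosophy of Science*, 80:684–696, 2013.

F. Eberhardt. Direct causes and the trouble with soft interventions. *Erkenntnis*, 79:755–777, 2014. We use the preprint titled "Direct Cause", PhilSci-Archive 9502.

F. Eberhardt, P. O. Hoyer, and R. Scheines. Combining experiments to discover linear cyclic models with latent variables. In *AISTATS*, 2010.

R. Freese and R. McKenzie. *Commutator Theory for Congruence Modular Varieties.* Cambridge University Press, 1987.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. Noisy-OR models with latent confounding. In *UAI*, 2011.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research*, 13:3387–3439, 2012.

D. Ibeling and T. Icard. A topological perspective on causal inference. In *NeurIPS*, 2021.

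M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6:861–867, 1993.

B. Mazaheri, J. Zhang, and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.

A. Nasr-Esfahany and E. Kıcıman. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031, 2023.

E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic.* Princeton University Press, 1941.

S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. In *UAI*, 2020.

I. Shpitser and J. Pearl. Effects of treatment on the treated: Identification and generalization. In *UAI*, 2009.

J. Woodward. *Making Things Happen.* Oxford University Press, 2003.

Z. Zhou, M. Q. Elahi, and M. Kocaoglu. Characterization and learning of causal graphs from hard interventions. arXiv:2505.01037, 2025.
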